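\documentclass[onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,cite}

\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ind}{\mathbf{1}}
\theoremstyle{plain}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{On the Best Convergence Rate of Noisy Leader-Following Consensus over All Protocols: A Sharp Depth Law on Directed Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note asks how fast any protocol, linear or not, can reach mean square leader-following consensus. The agents are identical controllable single-input linear systems on a fixed digraph, and the leader settles to an unknown constant. Each follower receives its neighbors' states in white Gaussian noises of a common intensity $\rho$. A protocol may use the graph, a common clock and a shared random seed. Let $\Gamma\rho^2/t$ be the best mean square error that can be guaranteed as $t\to\infty$, uniformly over a ball of leader initial states. It is proved that $\Gamma=(4+o(1))\ln D/\ln\ln D$ on every directed tree of depth $D\to\infty$, and that no digraph of depth $D$ is asymptotically worse. On such a tree, every linear protocol has a constant of at least $D$. The improvement is obtained by letting the agents signal through small motions of their own states. A lower bound for arbitrary digraphs is also proved. It gives the order of $\Gamma$ on bidirectional trees and on all rectangular grids led from a corner. On square grids $\Gamma$ is bounded, whereas the constant of linear protocols diverges with the size.
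\end{abstract}

\section{Introduction}

When agents exchange their states over noisy links, agreement can only be reached by averaging the noise out over time. The standard tool is a linear protocol with a decreasing gain. Conditions on this gain are known for first-order agents \cite{HM09,LZ09}, for general linear agents \cite{CHT14} and for networks with delays \cite{ZLZ19}. The convergence rate has also been studied. Huang proved asymptotic normality of the error at the scale $t^{-1/2}$ \cite{H08}, and Chen \emph{et al.} identified $1/t$ as the fastest mean square order that the choice of a gain can produce \cite{CWCY17}. For leader-following consensus of general linear agents, Cheng, Wang, Ren, Hou and Tan showed that agent-dependent gains of order $t^{-\beta}$, $\beta\in(0,1)$, give the mean square error $\mathcal O(t^{-\beta})$ \cite{C16}. In related linear problems the error grows with the effective resistance of the graph, so that chains and planar lattices scale badly \cite{BH07,BJMP12}. All these results concern linear schemes. They do not tell which part of the error is forced by the noises and which part is caused by the protocol.

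There is reason to expect a difference. Nonlinear strategies can beat linear ones when controllers signal through the state \cite{W68,LM11,ZB26}. The work closest to this note is that of Polyanskiy and Wu \cite{PW16}. They proved that the best squared correlation for a Gaussian variable sent once through $D$ power-constrained Gaussian relays has the order $\ln\ln D/\ln D$. Networks with dedicated transmitters have been studied in \cite{XR17,DKPK23,MSE26}, and there a constant power budget can make the error decay exponentially in time. The consensus model has neither a separate transmitter nor a given budget. An agent's signal is its state, so any energy spent on signaling is part of the error to be minimized. Moreover, information about the leader arrives only gradually.

This note studies the best rate over all protocols in the model of \cite{C16}, with a common noise intensity $\rho$. Protocols may use the graph, a common clock and a shared random seed. Write the best asymptotic mean square error as $\Gamma\rho^2/t$, where $t\to\infty$ with the graph fixed. The main result (Theorem \ref{thm:depth}) is that
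\begin{equation*}
\Gamma=(4+o(1))\frac{\ln D}{\ln\ln D}
\end{equation*}
on every directed tree of depth $D\to\infty$, and that the right side is an upper bound on every digraph of depth $D$. For the cumulative error the same law holds without a seed. Linear protocols have a constant of at least $D$ on these trees, whatever gains and filters are used (Theorem \ref{thm:linear}). Two bounds for arbitrary digraphs are proved on the way (Theorems \ref{thm:upper} and \ref{thm:cut}). They agree up to absolute constants on bidirectional trees and on grids led from a corner. In particular, on a strip of length $L$, $\Gamma$ stays bounded exactly when the width is at least of order $\ln L$.

Several known ideas are used. Orthogonal signaling and Plotkin's averaging argument are classical \cite{G68}. Lemma \ref{lem:hop} is a version of the coupling bound in \cite{PW16}. The proof of Theorem \ref{thm:cut} combines the cut-and-paste principle of communication complexity \cite{BJKS04} with a second moment estimate of the kind used for random coverings \cite{K85}.

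\noindent Notation: $e_1=(1,0,\dots,0)^T$; $\|\cdot\|$ is the Euclidean norm; $E$ is the expectation; $\ind$ is an indicator; $\TV(P,P')=\sup_{\mathcal B}|P(\mathcal B)-P'(\mathcal B)|$; $\Phi$ is the standard normal distribution function; and $\Psi(s)=(1+s)/\ln(e+s)$. The letter $C$ denotes absolute positive constants, which may change from line to line, and $f=\Theta(g)$ means $g/C\le f\le Cg$.

\section{Preliminaries}

The agents are the nodes $0,\dots,N$ of a digraph $\mathcal G$ with link set $\mathcal E$, where $ij\in\mathcal E$ means that agent $i$ receives from agent $j$. Agent $0$ is the leader. It has no incoming link, has $d_0$ outgoing links, and reaches every follower by a directed path. The \emph{depth} $D$ is the largest distance from the leader to a follower. The graph is a \emph{directed tree} if each follower has exactly one incoming link.

As in \cite{C16}, the agents obey $\dot x_i=Ax_i+Bu_i$ in controllable canonical form. That is, $x_i=(z_i,\dot z_i,\dots,z_i^{(n-1)})^T$ and
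\begin{equation}\label{eq:dyn}
z_i^{(n)}=\alpha_1z_i+\dots+\alpha_nz_i^{(n-1)}+u_i .
\end{equation}
The leader uses a fixed feedback $u_0=K_1x_0$, where $A+BK_1$ has a simple eigenvalue $0$ and its other eigenvalues have negative real parts. Hence $x_0(t)$ tends exponentially to $\theta e_1$, where $\theta$ is linear in the unknown initial state $\xi=x_0(0)$, and every $\theta e_1$ is an equilibrium. The followers' initial states are fixed, and each follower knows its own. The integrated signal on the link $ij$ is
\begin{equation}\label{eq:obs}
dy_{ij}=x_j\,dt+\rho\,dW_{ij},\qquad y_{ij}(0)=0,
\end{equation}
where the $W_{ij}$ are independent $n$-dimensional standard Brownian motions. After dividing all states and signals by $\rho>0$, we assume that $\rho=1$.

A \emph{protocol} determines the input, and hence the trajectory, of each follower $i$ as a causal measurable function of $(y_{ij})_{j:\,ij\in\mathcal E}$ and of a seed $\omega$. The seed is a random variable known to all followers and independent of the noises. Neither the protocol nor the law of the seed may depend on $\xi$. The input may contain white noise, as it does in \cite{C16}.

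Let $\mathcal F_t$ be generated by the seed and all signals up to time $t$. Let $\mathsf Q$ be the law under which the $y_{ij}$ are independent Brownian motions, independent of the seed, and put
\begin{equation}\label{eq:Z}
Z^\xi_t=\prod_{ij\in\mathcal E}\exp\Big(\int_0^tx_j^Tdy_{ij}-\frac12\int_0^t\|x_j\|^2ds\Big).
\end{equation}
All protocols are required to be well posed in the following sense.
\begin{itemize}
\item[(C1)] The trajectories are continuous $\mathsf Q$-almost surely, and $E_{\mathsf Q}Z_t^\xi=1$ for all $t$ and $\xi$.
\item[(C2)] The errors $r_i(t,\xi)=E\|x_i(t)-x_0(t)\|^2$ are bounded on bounded sets of $(t,\xi)$.
\end{itemize}
Condition (C1) is the usual exclusion of finite escape. By Girsanov's theorem \cite{LS01}, the closed-loop law on $\mathcal F_t$ is then $Z_t^\xi\,d\mathsf Q$. When $\xi=\theta e_1$, we write $P_\theta$ for this law, and $Z^\theta_t$ and $r_i(t,\theta)$ for the density and the error.

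If a set of agents containing the leader receives no link from outside, every protocol restricts to a protocol on that set with the same errors. Indeed, the factor of \eqref{eq:Z} belonging to the set has mean at most one, and the other factor has conditional mean at most one given the seed and the signals of the set. By (C1), both means equal one.

Fix $\theta_{\max}>0$. The pointwise and cumulative indices of a protocol are
\begin{equation*}
J=\max_i\limsup_{t\to\infty}\sup_{\|\xi\|\le\theta_{\max}}t\,r_i(t,\xi),\qquad
\bar J=\max_i\limsup_{T\to\infty}\sup_{\|\xi\|\le\theta_{\max}}\frac1{\ln T}\int_1^Tr_i(t,\xi)\,dt .
\end{equation*}
Let $\Gamma=\inf J$ and $\bar\Gamma=\inf\bar J$, the infima being over all protocols. Clearly $\bar J\le J$ and $\bar\Gamma\le\Gamma$. Upper bounds will be proved for $\Gamma$ and lower bounds for $\bar\Gamma$, so each applies to both. None of the bounds depends on $n$, $A$, $K_1$ or $\theta_{\max}$.

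\section{Main Results}

A \emph{relay weighting} is a random vector $h=(h_1,\dots,h_N)$ with finitely many values in $[0,\infty)^N$ and with the following property. For each value of $h$, every follower is reached from the leader by a directed path whose interior nodes satisfy
\begin{equation}\label{eq:relay}
\sum\nolimits_je^{-h_j}\le1 .
\end{equation}
For example, $h_j\equiv\ln D$ is a relay weighting on every graph of depth $D$.

\begin{thm}\label{thm:upper}
If $\mathcal G$ has a relay weighting with $Eh_j\le\Lambda$ for all $j$, then $\Gamma\le C\Psi(\Lambda)$. Moreover, $\Gamma\le(4+o(1))\Lambda/\ln\Lambda$ as $\Lambda\to\infty$, uniformly in $\mathcal G$. If $h$ is deterministic, a protocol without a seed satisfies the same bounds for $\bar J$.
\end{thm}

\begin{proof}
The followers rest on a lattice of positions that is refined at geometrically spaced times. At each refinement, the new position is passed down a tree by short pulses.

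\textbf{Part I: the protocol.} Fix $R\ge4$ and put $M=\sqrt R$. The seed is $(h,U,\gamma)$, with independent components, $U$ uniform on $[0,1]$ and $\gamma$ uniform on $[0,2\pi]$. Given $h$, choose a shortest path tree from the leader for the node costs $e^{-h_j}$. All its paths from the leader satisfy \eqref{eq:relay}. A follower uses only the first component of the signal from its parent in this tree.

Fix a smooth function $g$ with compact support in $(0,1)$ and $\int g^2=1$, and put $\chi(s)=\int_{-\infty}^sg^2$. Let $\nu_k=2k$ for integers $k>0$ and $\nu_k=1-2k$ for $k\le0$. Define
\begin{equation*}
p_k(s)=g(s)\cos\big(2\pi\nu_k\chi(s)+\gamma\big),\qquad \psi_k(s)=p_k(s)-p_k(s-1).
\end{equation*}
Changing the variable to $\chi(s)$ shows that the $\psi_k$ are orthonormal in $L^2[0,2]$ for every $\gamma$. They have zero integral, and $|\psi_k^{(r)}|\le C_r(1+|k|)^r$. The average of $\psi_k(s)$ over $\gamma$ is zero. The average of $\psi_k^2(s)$ is $\bar g(s)=(g^2(s)+g^2(s-1))/2$, which has integral one.

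Put $t_m=R^{m+U}$, $\delta_m=t_m^{-1/2}$ and $\tau_m=t_m/(4N)$. Each follower steers its state to zero during $[0,1]$ and rests there until $t_1$. In the epoch $[t_m,t_{m+1}]$, $m\ge1$, follower $j$ computes an integer $k_j=k_j^m$. Its previous position, in units of $\delta_m$, is $o_j=Mk_j^{m-1}$, where $k_j^0=0$. If $j$ has depth $d$ in the tree, its slot is $[s_j,s_j+2\tau_m]$, where $s_j=t_m+2(d-1)\tau_m$. All slots lie in $[t_m,3t_m/2]$. During the epoch, the follower moves according to
\begin{equation}\label{eq:traj}
z_j(t)=\delta_m\Big[o_j+(k_j-o_j)\chi\Big(\frac{2t}{t_m}-3\Big)\Big]+\frac{a_j}{\sqrt{\tau_m}}\,\psi_{k_j}\Big(\frac{t-s_j}{\tau_m}\Big),
\end{equation}
where
\begin{equation}\label{eq:amp}
a_j=b_j+\frac{2|k_j-o_j|}{M},\qquad b_j=\sqrt{(4+16/R)(h_j+3\ln M)} .
\end{equation}
Call the two terms of \eqref{eq:traj} the level and the pulse. The level is constant during all slots. Since $R\ge4$, follower $j$ rests at $\delta_mo_j$ throughout $[t_m/2,t_m]$.

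It remains to define the integers. Let $j$ be the parent of $i$, and let $y$ be the first component of $y_{ij}$. Follower $i$ forms
\begin{equation*}
\hat o_i=2\delta_m\big(y(t_m)-y(t_m/2)\big).
\end{equation*}
If $j=0$, then $k_i$ is the integer nearest to $\hat o_i$. Otherwise
\begin{equation}\label{eq:dec}
k_i=\arg\max_{l\in\mathbb Z}\Big(Y_l-\frac{|l-\hat o_i|}{M}\Big),\qquad
Y_l=\frac1{\sqrt{\tau_m}}\int\psi_l\Big(\frac{t-s_j}{\tau_m}\Big)dy(t).
\end{equation}
The maximizer exists and is unique almost surely, both under $\mathsf Q$ and in closed loop, because the $Y_l$ are conditionally independent Gaussian variables and $Y_l=o(|l|)$.

The integer $k_i$ is known when the slot of $i$ begins, and \eqref{eq:traj} does not use it earlier. Thus $z_i$ is causal and smooth on $[1,\infty)$, and \eqref{eq:dyn} gives the input that produces it. Condition (C1) follows by integrating out the unused links and then the tree links, starting from the leaves. Condition (C2) follows from the moment bounds below.

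\textbf{Part II: accuracy of the levels.} Let $j\ne0$ be the parent of $i$. Condition on the $\sigma$-field $\mathcal H$ generated by the seed and the noises on the tree path from $0$ to $j$. Then
\begin{equation*}
\hat o_i=o_j+\zeta,\qquad Y_l=a_j\ind_{\{l=k_j\}}+\zeta_l,
\end{equation*}
where $\zeta\sim N(0,2)$ and the $\zeta_l\sim N(0,1)$ are independent. Lemma \ref{lem:dec} and \eqref{eq:amp} give
\begin{equation*}
P(k_i-k_j=q\mid\mathcal H)\le M^{-3}e^{-h_j}e^{-q^2/(8M^2)},\qquad q\neq0 .
\end{equation*}
Hence, for every $p\ge1$,
\begin{equation}\label{eq:mom}
E\big(|k_i-k_j|^p\mid\mathcal H\big)\le C_pM^{p-2}e^{-h_j}.
\end{equation}
This holds whatever errors were made in earlier epochs, which is the purpose of the second term of $a_j$.

For a child of the leader, $\hat o_i=\theta/\delta_m+\zeta+o(1)$ as $m\to\infty$, uniformly in the seed and in $\|\xi\|\le\theta_{\max}$. For any other follower, $k_i$ differs from the integer of such a child by the sum of the errors along a tree path. Expand the square of this sum. Use \eqref{eq:mom} with $p=2$ for the diagonal terms, and twice with $p=1$ for each cross term, conditioning first at the later link. By \eqref{eq:relay}, the mean square of the sum is at most $C\sum e^{-h_j}+C(\sum e^{-h_j})^2\le C$. Therefore, for all large $m$,
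\begin{equation}\label{eq:level}
E\big((k_i^m-\theta/\delta_m)^2\mid\omega\big)\le C .
\end{equation}
By \eqref{eq:mom} and Minkowski's inequality, every higher moment of $k_i^m-\theta/\delta_m$ is bounded uniformly in $m$, $\omega$ and bounded $\xi$, by a constant that may depend on the system and on $R$. Since
\begin{equation*}
k_j-o_j=(k_j^m-\theta/\delta_m)-M(k_j^{m-1}-\theta/\delta_{m-1}),
\end{equation*}
the same is true of $k_j-o_j$ and $a_j$. Also $E(a_j^2\mid\omega)\le(b_j+C)^2$ for large $m$.

\textbf{Part III: the mean square error.} By \eqref{eq:level}, the mean square distance of the level from $\theta$ is at most $C(1+R\ind_{\{t\le2t_m\}})/t_m$. Given $(h,U)$, the joint law of all the variables $\zeta$ and $\zeta_l$ does not depend on $\gamma$. Hence the integers and amplitudes are conditionally independent of $\gamma$. Averaging over $\gamma$ removes the cross term between the level and the pulse. For large $m$ and $t\in[t_m,t_{m+1})$, this gives
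\begin{equation*}
E\big((z_j(t)-\theta)^2\mid h,U\big)\le\frac{f_j(t/t_m)}{t_m},
\end{equation*}
where
\begin{equation*}
f_j(s)=C\big(1+R\ind_{\{s\le2\}}\big)+4N(b_j+C)^2\,\bar g\big(4N(s-1)-2(d-1)\big).
\end{equation*}
The function $f_j$ depends on $h$ but not on $m$ or $U$, and $\int_1^Rf_j\le CR+(b_j+C)^2$. For a fixed large $t$, the ratio $s=t/t_m$ in the current epoch has density $1/(s\ln R)$ on $[1,R)$. Thus
\begin{equation*}
t\,E(z_j(t)-\theta)^2\le\frac1{\ln R}E\int_1^Rf_j(s)\,ds\le\frac{CR+E(b_j+C)^2}{\ln R}.
\end{equation*}

For $r\ge1$, differentiating \eqref{eq:traj} gives
\begin{equation*}
|z_j^{(r)}(t)|\le C_{r,N}\,t_m^{-r-1/2}\big(|k_j-o_j|+a_j(1+|k_j|)^r\big).
\end{equation*}
Every $L^p$ norm of $k_j$ is $\mathcal O(t_m^{1/2})$, so $E|z_j^{(r)}(t)|^2=\mathcal O(t^{-1-r})$. These components and the leader's transient do not contribute to $J$. Consequently,
\begin{equation}\label{eq:J}
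J\le\frac{\big(\sqrt{(4+16/R)(\Lambda+2\ln R)}+C\big)^2+CR}{\ln R}.
\end{equation}
Take $R=4+\Psi(\Lambda)$. Then $\ln R=\Theta(\ln(e+\Lambda))$, which gives the first bound. As $\Lambda\to\infty$, we have $R\to\infty$, $R=o(\Lambda)$ and $\ln R\sim\ln\Lambda$, which gives the second.

Finally, let $h$ be deterministic and set $U=\gamma=0$. The pulse has energy $a_j^2$ and is orthogonal to constants on its slot. So the integral of $E(z_j-\theta)^2$ over a late epoch is at most $CR+(b_j+C)^2$. There are $(1+o(1))\ln T/\ln R$ epochs before time $T$, and \eqref{eq:J} holds for $\bar J$.
\end{proof}

The next theorem limits all protocols, including those that use cycles of the graph to detect and correct errors. A \emph{potential} is a vector $\phi\in[0,1]^{N+1}$ with $\phi_0=0$ and $\phi_v=1$ for some follower $v$. Put
\begin{equation*}
s_{ij}=|\phi_i-\phi_j|,\qquad \ell_{ij}=\ln(e/s_{ij}),\qquad \mathcal C(\phi)=\sum_{ij\in\mathcal E:\ s_{ij}>0}\frac{s_{ij}}{\ell_{ij}} .
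\end{equation*}

\begin{thm}\label{thm:cut}
There is an absolute constant $\kappa>0$ such that, for every graph $\mathcal G$ and every potential $\phi$,
\begin{equation*}
\bar\Gamma\,\ln(e+d_0\bar\Gamma)\ge\kappa/\mathcal C(\phi).
\end{equation*}
In particular, $\bar\Gamma>0$, so the order $1/t$ cannot be improved uniformly over $\|\xi\|\le\theta_{\max}$.
\end{thm}

\begin{proof}
Let $c>\bar\Gamma$ and take a protocol with $\bar J<c$. Apply Lemmas \ref{lem:window} and \ref{lem:past} to the follower $v$, with
\begin{equation*}
K=2,\qquad H=1600,\qquad R=e+4\cdot10^6d_0c,\qquad w_j=\frac1{\mathcal C(\phi)}\sum_{i:\ ij\in\mathcal E,\ s_{ij}>0}\frac{s_{ij}}{\ell_{ij}} .
\end{equation*}
Then $\eta_0\le0.01$ in Lemma \ref{lem:past}. Run two copies of the network, with laws $\tilde P_1$ and $\tilde P_2$, which share $\mathcal F_{T_0}$ and are conditionally independent afterwards. Mark the second copy by a prime, and call the joint law $\mathbb P$. Let $\mathcal B=\{\|x_v(T)-\theta_1e_1\|\ge\Delta/2\}$, and let $\mathcal B'$ be the same event for $x_v'$. Lemma \ref{lem:past} gives
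\begin{equation}\label{eq:B}
\mathbb P(\mathcal B)\le0.02,\qquad \mathbb P(\mathcal B')\ge0.98 .
\end{equation}

\textbf{Part I: exchanging the copies beyond a cut.} For $u\in(0,1)$, let $S_u=\{i:\phi_i>u\}$, and let $\Pi_u$ be the set of links with exactly one end in $S_u$. Let $\sigma_u$ exchange $y_{ij}$ and $y'_{ij}$ for all links with $i\in S_u$. Since a follower's trajectory is a function of the seed and its received signals, $\sigma_u$ exchanges $x_i$ and $x_i'$ for $i\in S_u$ and leaves the other trajectories unchanged. In particular, it exchanges $\mathcal B$ and $\mathcal B'$.

Let $\mathbb Q$ be the law of two copies of $\mathsf Q$ that share $\mathcal F_{T_0}$ and are conditionally independent afterwards. The involution $\sigma_u$ preserves $\mathbb Q$, and
\begin{equation*}
\frac{d\mathbb P}{d\mathbb Q}=Z^{\theta_1}_{T_0}\prod_{ij\in\mathcal E}\exp\int_{T_0}^T\Big(x_j^Tdy_{ij}+x_j'^Tdy'_{ij}-\frac{\|x_j\|^2+\|x_j'\|^2}2dt\Big),
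\end{equation*}
where $x_0=\theta_1e_1$ and $x_0'=\theta_2e_1$. The exchange changes only the factors with $ij\in\Pi_u$. It multiplies each of them by
\begin{equation*}
\exp\int_{T_0}^T(x_j'-x_j)^T(dy_{ij}-dy_{ij}')=\exp\big(\mathcal M_{ij}-V_{ij}/2\big),
\end{equation*}
where
\begin{equation*}
\mathcal M_{ij}=\int_{T_0}^T(x_j'-x_j)^T(dW_{ij}-dW_{ij}'),\qquad V_{ij}=2\int_{T_0}^T\|x_j'-x_j\|^2dt .
\end{equation*}
Hence the image of $\mathbb P$ under $\sigma_u$ has the density $L_u=\exp\sum_{\Pi_u}(\mathcal M_{ij}-V_{ij}/2)$ with respect to $\mathbb P$.

Under $\mathbb P$, the $\mathcal M_{ij}$ are the terminal values of orthogonal continuous local martingales with quadratic variations $V_{ij}$. Therefore
\begin{equation}\label{eq:LL}
L_uL_{u'}=\mathcal Z_{u,u'}\exp\sum\nolimits_{\Pi_u\cap\Pi_{u'}}V_{ij},
\end{equation}
where $\mathcal Z_{u,u'}$ is the stochastic exponential of $\sum_{\Pi_u}\mathcal M_{ij}+\sum_{\Pi_{u'}}\mathcal M_{ij}$. Its mean is at most one.

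\textbf{Part II: energy across a cut.} Put $I_j=\int_{T_0}^T\|x_j-\theta_1e_1\|^2dt$ and $X_u=\sum_{ij\in\Pi_u}I_j/\ell_{ij}$. The event $\mathcal D_u=\{X_u+X_u'\le1/8\}$ is invariant under $\sigma_u$. Under $P_{\theta_k}$, $k=1,2$,
\begin{equation*}
EI_j\le2\int_{T_0}^Tr_j(t,\theta_k)\,dt+2Hc,
\end{equation*}
where $r_0=0$. A link $ij$ belongs to $\Pi_u$ for an interval of $u$ of length $s_{ij}$. So \eqref{eq:window} gives
\begin{equation*}
\sum_{k=1}^2\int_0^1E_{\theta_k}X_u\,du\le\epsilon:=\mathcal C(\phi)\,c\,(8\ln R+4H).
\end{equation*}
Apply Markov's inequality at the level $1/16$ under each $P_{\theta_k}$, and use $\tilde P_1=P_{\theta_1}$ and $\TV(\tilde P_2,P_{\theta_2})\le0.01$. This yields
\begin{equation}\label{eq:good}
\int_0^1\mathbb P(\mathcal D_u^c)\,du\le16\epsilon+0.01 .
\end{equation}

\textbf{Part III: averaging over the cuts.} Since $V_{ij}\le4(I_j+I_j')$, we have $\sum_{\Pi_u}V_{ij}/\ell_{ij}\le1/2$ on $\mathcal D_u$. If $ij\in\Pi_u\cap\Pi_{u'}$, then $s_{ij}\ge|u-u'|$, so $\ell_{ij}\le\ln(e/|u-u'|)$. Thus on $\mathcal D_u$ the last factor of \eqref{eq:LL} is at most $(e/|u-u'|)^{1/2}$. For $\bar L=\int_0^1L_u\ind_{\mathcal D_u}du$, it follows that
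\begin{equation*}
E\bar L^2\le\int_0^1\!\!\int_0^1\Big(\frac e{|u-u'|}\Big)^{1/2}du\,du'=\frac{8\sqrt e}3<4.5 .
\end{equation*}
By Part I, $E(L_u\ind_{\mathcal B\cap\mathcal D_u})=\mathbb P(\mathcal B'\cap\mathcal D_u)$. Now \eqref{eq:B}, \eqref{eq:good} and the Cauchy--Schwarz inequality give
\begin{equation*}
0.97-16\epsilon\le\int_0^1\mathbb P(\mathcal B'\cap\mathcal D_u)\,du=E(\bar L\ind_{\mathcal B})\le\sqrt{4.5\cdot0.02}=0.3 .
\end{equation*}
Hence $\epsilon\ge1/25$. Since $8\ln R+4H\le C\ln(e+d_0c)$, the theorem follows as $c\downarrow\bar\Gamma$.
\end{proof}

\begin{thm}\label{thm:depth}
The following statements hold as $D\to\infty$, uniformly over the indicated graphs.
\begin{itemize}
\item[\textbf{(I)}] Every graph of depth $D$ satisfies $\Gamma\le(4+o(1))\ln D/\ln\ln D$. A protocol without a seed achieves this bound for $\bar J$.
\item[\textbf{(II)}] On every directed tree of depth $D$, both $\Gamma$ and $\bar\Gamma$ are equal to $(4+o(1))\ln D/\ln\ln D$.
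\item[\textbf{(III)}] If any links between followers of such a tree are made bidirectional, both $\Gamma$ and $\bar\Gamma$ are $\Theta(\ln D/\ln\ln D)$.
\end{itemize}
\end{thm}

\begin{proof}
Statement (I) is Theorem \ref{thm:upper} with $h_j\equiv\ln D$. It also gives the upper bounds in (II) and (III).

For the lower bound in (III), let $v$ have depth $D$. Keep only the leader and the branch containing $v$, so that $d_0=1$. Let $D\phi_i$ be the depth of the last common ancestor of $i$ and $v$. At most $2D$ links have $s_{ij}=1/D$, and the others have $s_{ij}=0$. Thus $\mathcal C(\phi)\le2/\ln(eD)$, and Theorem \ref{thm:cut} gives the claim.

For the lower bound in (II), restrict to a longest path and label it $0,1,\dots,D$. Let $c=\bar\Gamma+3$, and take a protocol on this path with $\bar J<c$. Fix an integer $K\ge2$. Apply Lemmas \ref{lem:window} and \ref{lem:past} with $v=D$, with $w_j=1/(D-1)$ for $1\le j<D$ and $w_D=0$, and with
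\begin{equation*}
\eta=\frac1{8K^2(K+1)},\qquad H=\frac{4K^2}\eta,\qquad R=\frac{K^2Hc}{\eta^2}.
\end{equation*}
Then $\eta_0\le\eta$. Run $K$ copies $x^1,\dots,x^K$, with laws $\tilde P_1,\dots,\tilde P_K$, which share $\mathcal F_{T_0}$ and are conditionally independent afterwards.

We first show that, at a typical relay, two copies are close with a probability bounded away from zero. Let $I_j=\int_{T_0}^T\|x_j-\theta_1e_1\|^2dt$, and let $I_j^k$ be its value in copy $k$. By \eqref{eq:window} and Minkowski's inequality, the average of $E_{\theta_k}I_j$ over $k$ and over $1\le j<D$ is at most
\begin{equation*}
I_*=\Big(\sqrt{\tfrac K{K-1}\,c\ln R}+K\sqrt{Hc}\Big)^2 .
\end{equation*}
Put $S=(K+1)I_*$. Then
\begin{equation*}
P\Big(\sum_kI_j^k>S\Big)\le\sum_kE\min\{I_j^k/S,1\}\le\frac1S\sum_kE_{\theta_k}I_j+K\eta ,
\end{equation*}
and the average of the right side over $j$ is at most $K/(K+1)+K\eta$. Let $d_j^{kl}$ be the $L^2[T_0,T]$ distance between $x_j^k$ and $x_j^l$. Expanding the squares gives $\sum_{k<l}(d_j^{kl})^2\le K\sum_kI_j^k$. So if $\sum_kI_j^k\le S$, some pair has $d_j^{kl}\le d_*$, where $d_*^2=2S/(K-1)$. Therefore
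\begin{equation}\label{eq:close}
\frac1{D-1}\sum_{j=1}^{D-1}\sum_{k<l}P(d_j^{kl}\le d_*)\ge\frac1{K+1}-K\eta .
\end{equation}

Next, let $\pi_j^{kl}$ be the total variation distance between the conditional laws, given $\mathcal F_{T_0}$, of the signal $y_{j,j-1}$ in copies $k$ and $l$. Given $\mathcal F_{T_0}$ and $y_{j,j-1}$, the signal $y_{j+1,j}$ continues as a Brownian motion with drift $x_j$. This transition is the same in all copies, so $\pi_j^{kl}$ is nonincreasing in $j$. Lemma \ref{lem:hop} now gives
\begin{equation}\label{eq:drop}
\pi_j^{kl}-\pi_{j+1}^{kl}\ge2\Phi(-d_*/2)\Big[P(d_j^{kl}\le d_*\mid\mathcal F_{T_0})-2(1-\pi_D^{kl})\Big].
\end{equation}
By Lemma \ref{lem:past}, the event $\|x_D(T)-\theta_ke_1\|<\Delta/2$ has probability at least $1-2\eta$ in copy $k$ and at most $2\eta$ in copy $l$. Hence $E(1-\pi_D^{kl})\le4\eta$.

Take expectations in \eqref{eq:drop}, sum over $j$ and over the pairs, and use \eqref{eq:close}. The left side telescopes, so
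\begin{equation*}
\binom K2\ge2\Phi(-d_*/2)(D-1)\Big[\frac1{K+1}-4K^2\eta\Big]=\frac{(D-1)\Phi(-d_*/2)}{K+1}.
\end{equation*}
Since $\ln\Phi(-x)\sim-x^2/2$, this forces $d_*^2\ge(8-o(1))\ln D$ for fixed $K$. In particular $c\to\infty$, and then
\begin{equation*}
d_*^2=\frac{2(K+1)}{K-1}I_*=\Big(\frac{2K(K+1)}{(K-1)^2}+o(1)\Big)c\ln c .
\end{equation*}
Since $K$ is arbitrary, $c\ln c\ge(4-o(1))\ln D$. Thus $\bar\Gamma=c-3\ge(4-o(1))\ln D/\ln\ln D$.
\end{proof}

For comparison, call a protocol \emph{linear} if
\begin{equation}\label{eq:lin}
x_i(t)=x_i^\circ(t)+\sum_{j:\,ij\in\mathcal E}\int_0^tG_{ij}(t,s)\,dy_{ij}(s)
\end{equation}
with deterministic, measurable and locally bounded $x_i^\circ$ and $G_{ij}$. This covers the protocol of \cite{C16} with arbitrary locally bounded gains, as well as linear dynamic filters. Define the effective resistance $\mathcal R_v$ by
\begin{equation*}
1/\mathcal R_v=\min\Big\{\sum\nolimits_{ij\in\mathcal E}(\phi_i-\phi_j)^2:\ \phi_0=0,\ \phi_v=1\Big\}.
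\end{equation*}
The following is the counterpart, in the present model, of the resistance bounds in \cite{BH07,BJMP12}.

\begin{thm}\label{thm:linear}
Every linear protocol satisfies $J\ge\bar J\ge\max_v\mathcal R_v$. In particular, $\bar J\ge D$ on a directed tree of depth $D$.
\end{thm}

\begin{proof}
Assume $\bar J<\infty$. The closed loop \eqref{eq:obs}, \eqref{eq:lin} is a linear Volterra system and has a unique solution. Let $m_0=e_1$, and let $m_i(t)=\sum_j\int_0^tG_{ij}(t,s)m_j(s)ds$ for the followers. Then $E_\theta x_i-E_0x_i=\theta m_i$, so
\begin{equation*}
\theta_{\max}^2\|m_i(t)-e_1\|^2\le2r_i(t,\theta_{\max})+2r_i(t,0).
\end{equation*}
Hence $\int_1^T\|m_i-e_1\|^2dt=\mathcal O(\ln T)$. This implies $\int_0^t\|m_i\|^2ds\sim t$. After integration by parts, it also implies $\int_1^\infty\|m_i-e_1\|^2t^{-1}dt<\infty$.

The centered first component of $x_v(t)$ has the form $\sum_{ij}\int_0^tg_{ij}(t,s)^TdW_{ij}(s)$ with deterministic $g_{ij}$. Let $\phi$ attain the minimum defining $\mathcal R_v$. Add $(\phi_i-\phi_j)m_j\,ds$ to each $dW_{ij}$. Substitution into the closed loop shows that each $x_i$ changes by $\phi_im_i$. Thus
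\begin{equation*}
e_1^Tm_v(t)=\sum_{ij\in\mathcal E}(\phi_i-\phi_j)\int_0^tg_{ij}(t,s)^Tm_j(s)\,ds .
\end{equation*}
By the Cauchy--Schwarz inequality and the It\^o isometry, $r_v(t,0)\ge(1-o(1))\mathcal R_v(e_1^Tm_v(t))^2/t$. Since $\int_1^T(e_1^Tm_v)^2t^{-1}dt\sim\ln T$, it follows that $\bar J\ge\mathcal R_v$. On a directed tree, $\mathcal R_v$ is the depth of $v$.
\end{proof}

\begin{remark}
The depth law has a simple reading. To cross $D$ links reliably, each relay needs a pulse of energy about $4\ln D$. An error $c/t$ supplies the energy $c\ln R$ during $[t,Rt]$. The ratio $R$ cannot be much larger than $c$, because a position estimated at time $t$ has an error of order $1/t$. This gives $c\ln c\approx4\ln D$.
\end{remark}

\begin{remark}
The results concern second moments, with $t\to\infty$ before the graph grows. The pulses in \eqref{eq:traj} are rare, and for $h_j\equiv\ln D$ their height has the order $\sqrt{N\ln D/t}$. No improvement over linear protocols is claimed for the peak error or for the initial transient.
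\end{remark}

\section{Examples}

Depth alone does not determine $\Gamma$, because parallel routes can share the cost of signaling. Consider the grid with $L\ge2$ columns and $w$ rows, $1\le w\le L$, and the leader at a corner. Adjacent nodes are linked in both directions, except that no link enters the leader.

\begin{cor}\label{cor:grid}
On this grid, both $\Gamma$ and $\bar\Gamma$ are $\Theta\big(\Psi((\ln L)/w)\big)$.
\end{cor}

\begin{proof}
Number the columns and rows from $0$, starting at the leader. Here $d_0\le2$. The potential equal to one on all followers has $\mathcal C\le2$. The potential equal to $a/(L-1)$ on column $a$ has $\mathcal C\le2w/\ln(e(L-1))\le2w/\ln L$. Theorem \ref{thm:cut} gives the lower bound.

For the upper bound we use a randomly shifted dyadic subdivision. Let $p=\lfloor\log_2w\rfloor$, and let $S_1,S_2$ be uniform on $\{0,\dots,2^p-1\}$. The rank of column $a$ is the largest $k\le p$ such that $2^k$ divides $a-S_1$. Ranks of rows are defined in the same way from $S_2$. Each rank has mean at most one. Let the rank of a node be the larger of the ranks of its row and column, and put
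\begin{equation*}
h_j=3+2\,\mathrm{rank}(j)+\ind_{\{j\text{ is in row }S_2\}}\ln L .
\end{equation*}
Then $Eh_j\le7+2(\ln L)/w$.

Start at any node. For $k=1,\dots,p$, move along the current row to the nearest column of rank at least $k$, and then along that column to the nearest row of rank at least $k$. Stage $k$ adds at most $2^{k+1}$ nodes, all of rank at least $k-1$. Finally, follow the current column, which has rank $p$, to row $S_2$. This adds at most $2^{p+1}$ nodes. Along the whole walk,
\begin{equation*}
\sum e^{-h_j}\le e^{-3}\Big(1+\sum_{k\ge1}2^{k+1}e^{-2(k-1)}+2^{p+1}e^{-2p}\Big)<9e^{-3}.
\end{equation*}
Row $S_2$ contributes at most $e^{-3}$. Join the walks from the leader and from any follower through this row, and erase loops. The resulting path satisfies \eqref{eq:relay}, because $19e^{-3}<1$. Thus $h$ is a relay weighting, and Theorem \ref{thm:upper} applies.
\end{proof}

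In particular, $\Gamma$ is bounded on a family of such grids if and only if $(\ln L)/w$ is bounded. Two cases show the contrast with Theorem \ref{thm:linear}. On the strip with $w=\lceil\ln L\rceil$, the potential $a/(L-1)$ shows that linear protocols have $\bar J\ge(L-1)/(2w)$. On the square $w=L$, the potential $\ln(1+a+b)/\ln(2L-1)$ at the node $(a,b)$ shows that they have $\bar J\ge(\ln L)/C$. In both cases $\Gamma=\Theta(1)$.

\section{Conclusions}

For a leader that settles to a constant and Gaussian links of equal intensity, this note has determined the best convergence constant over all protocols on directed trees, asymptotically in the depth. Its order has been determined on bidirectional trees and on grids led from a corner. On these graphs, the growth of the error with the effective resistance is a limitation of linear protocols, and signaling through the states removes most or all of it. The exact constant on bidirectional trees, and the order of $\Gamma$ on an arbitrary digraph, are not settled here.

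\appendix

\begin{lemma}\label{lem:dec}
Let $M>0$, $b\ge0$, $k\in\mathbb Z$ and $o\in\mathbb R$. Let $\zeta\sim N(0,2)$ and $\zeta_l\sim N(0,1)$, $l\in\mathbb Z$, be independent. Put $\hat o=o+\zeta$, $a=b+2|k-o|/M$ and $Y_l=a\ind_{\{l=k\}}+\zeta_l$. Then the maximizer $\hat k$ of $Y_l-|l-\hat o|/M$ satisfies
\begin{equation*}
P(\hat k=k+q)\le\exp\Big(-\frac{(b+|q|/M)^2}{4+16/M^2}\Big),\qquad q\ne0 .
\end{equation*}
\end{lemma}

\begin{proof}
If $\hat k=k+q$, then the triangle inequality gives
\begin{equation*}
\zeta_{k+q}-\zeta_k\ge a+\frac{|k+q-\hat o|-|k-\hat o|}M\ge a+\frac{|q|-2|k-\hat o|}M\ge b+\frac{|q|-2|\zeta|}M .
\end{equation*}
So one of the two variables $\zeta_{k+q}-\zeta_k\pm2\zeta/M$ is at least $b+|q|/M$. Both are centered Gaussian with variance $2+8/M^2$. The claim follows from $\Phi(-x)\le\frac12e^{-x^2/2}$ for $x\ge0$.
\end{proof}

\begin{lemma}\label{lem:window}
Let a protocol satisfy $\bar J<c$. Fix a follower $v$, an integer $K\ge2$, numbers $H>0$ and $R>1$, and weights $w_1,\dots,w_N\ge0$ with sum at most one. Then there are $T>R$ and $\theta_1$ with the following property. Put $T_0=T/R$, $\Delta=\sqrt{Hc/T}$ and $\theta_k=\theta_1+(k-1)\Delta$, $k=1,\dots,K$. Then $|\theta_k|\le\theta_{\max}$ and $Tr_v(T,\theta_k)\le K^2c$ for all $k$, and
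\begin{equation}\label{eq:window}
\frac1K\sum_{k=1}^K\sum_{j=1}^Nw_j\int_{T_0}^Tr_j(t,\theta_k)\,dt\le\frac K{K-1}\,c\ln R .
\end{equation}
\end{lemma}

\begin{proof}
Let $\bar r_j(t)$ be the average of $r_j(t,\theta)$ over $|\theta|\le\theta_{\max}$. Choose $\varepsilon\in(0,1)$ with $\bar J<(1-\varepsilon)c$, and choose $T_*>R$ with $K\sqrt{Hc/T_*}\le\varepsilon\theta_{\max}$. Draw $\theta_1$ uniformly from $|\theta|\le(1-\varepsilon)\theta_{\max}$. Independently, draw $T$ with density $1/(T\ln S)$ on $[T_*,ST_*]$, where $S>1$. Given $T$, the mean of $r_j(t,\theta_k)$ is at most $\bar r_j(t)/(1-\varepsilon)$.

Let $X=K^{-1}\sum_kTr_v(T,\theta_k)$, and let $Y$ be the left side of \eqref{eq:window}. By Fubini's theorem,
\begin{equation*}
EX\le\frac{\int_1^{ST_*}\bar r_v\,dt}{(1-\varepsilon)\ln S},\qquad
EY\le\frac{\ln R\,\sum_jw_j\int_1^{ST_*}\bar r_j\,dt}{(1-\varepsilon)\ln S}.
\end{equation*}
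For large $S$, these are less than $c$ and $c\ln R$, respectively. By Markov's inequality, $X>Kc$ has probability less than $1/K$, and \eqref{eq:window} fails with probability less than $1-1/K$. Some pair $(T,\theta_1)$ avoids both events.
\end{proof}

\begin{lemma}\label{lem:past}
In the setting of Lemma \ref{lem:window}, let $\tilde P_k$ have the density $Z^{\theta_1}_{T_0}Z^{\theta_k}_T/Z^{\theta_k}_{T_0}$ with respect to $\mathsf Q$ on $\mathcal F_T$. Thus the leader emits $\theta_1e_1$ until $T_0$ and $\theta_ke_1$ afterwards. The $\tilde P_k$ are probability measures that agree on $\mathcal F_{T_0}$. With $\eta_0=\frac12(K-1)\sqrt{d_0Hc/R}$, they satisfy
\begin{equation*}
\TV(\tilde P_k,P_{\theta_k})\le\eta_0,\qquad
\tilde P_k\big(\|x_v(T)-\theta_ke_1\|\ge\Delta/2\big)\le4K^2/H+\eta_0 .
\end{equation*}
\end{lemma}

\begin{proof}
By (C1), $Z^{\theta_k}$ is a strictly positive martingale under $\mathsf Q$, which proves the first assertion. In the ratio $dP_{\theta_k}/d\tilde P_k=Z^{\theta_k}_{T_0}/Z^{\theta_1}_{T_0}$, all factors cancel except those of the leader's $d_0$ links. So the relative entropy of $P_{\theta_k}$ with respect to $\tilde P_k$ is $d_0(\theta_k-\theta_1)^2T_0/2\le2\eta_0^2$. Pinsker's inequality gives the first bound. Under $P_{\theta_k}$, Markov's inequality bounds the probability of the stated event by $4r_v(T,\theta_k)/\Delta^2\le4K^2/H$. This gives the second bound.
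\end{proof}

\begin{lemma}[cf. Theorem 4 in \cite{PW16}]\label{lem:hop}
Let $F$ be a measurable map into $L^2([T_0,T];\mathbb R^n)$, and let $\mathsf K(y)$ be the law of a standard Brownian motion on $[T_0,T]$ with drift $F(y)$. Let $\mu,\mu'$ be probability measures with $\TV(\mu,\mu')=\pi$, and put $d(y,y')=\|F(y)-F(y')\|_{L^2}$. Then, for every $d_*>0$,
\begin{equation*}
\pi-\TV(\mu\mathsf K,\mu'\mathsf K)\ge2\Phi(-d_*/2)\big[(\mu\otimes\mu')(d\le d_*)-2(1-\pi)\big].
\end{equation*}
\end{lemma}

\begin{proof}
The case $\pi=0$ is trivial. Otherwise, let $\mu-\mu'=\mu_+-\mu_-$ be the Jordan decomposition. Both parts have mass $\pi$, and $\mu_+\le\mu$, $\mu_-\le\mu'$. Then
\begin{equation*}
\mu\mathsf K-\mu'\mathsf K=\frac1\pi\iint\big(\mathsf K(y)-\mathsf K(y')\big)\,\mu_+(dy)\,\mu_-(dy').
\end{equation*}
By the Cameron--Martin formula, $\TV(\mathsf K(y),\mathsf K(y'))=1-2\Phi(-d(y,y')/2)$. Since $\pi\le1$, it follows that
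\begin{equation*}
\TV(\mu\mathsf K,\mu'\mathsf K)\le\pi-2\Phi(-d_*/2)\,(\mu_+\otimes\mu_-)(d\le d_*).
\end{equation*}
Finally, $\mu\otimes\mu'-\mu_+\otimes\mu_-$ is a nonnegative measure of mass $1-\pi^2\le2(1-\pi)$.
\end{proof}

\end{document}
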